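# The Vehicle Platooning Problem: When Shortest Paths Are the Best Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the platooning problem of Larsson, Sennton, and Larson, a truck that follows another uses only a fraction $\eta$ of its normal fuel. We study the problem with a single speed and two-way roads of symmetric length, where sending every truck along a shortest path is a $1/\eta$-approximation. We prove that, for every fixed $\eta\in(0,1)$, no smaller constant ratio is achievable in polynomial time unless P = NP. This holds on general graphs without deadlines, and on planar graphs with deadlines, in both cases with unit edge lengths. In the same two settings, the fuel savings are NP-hard to approximate within any constant factor. The hard instances have different starting nodes, and this is necessary: for a shared starting node we obtain the ratio $(1+\eta)/(2\eta)$. We also obtain a constant ratio below $1/\eta$ on planar graphs without deadlines, so the two hardness results cannot be combined.

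*Keywords:* Vehicle Platooning, Hardness of Approximation, Planar Graphs

## 1. Introduction

Trucks that drive closely behind one another save fuel. To collect these savings, a fleet operator must choose routes and departure times that bring trucks onto the same road at the same moment. Larsson et al. (2015) formalized this task as the platooning problem, in which a following truck pays a fraction $\eta$ of its normal fuel cost. They proved that it is NP-hard in two settings: general graphs without deadlines, called the unlimited problem, and planar graphs with deadlines.

NP-hardness leaves open how much of the benefit an efficient algorithm can guarantee. An operator who makes no attempt at coordination, and sends each truck along a shortest path, pays at most $1/\eta$ times the optimum. For the customary value $\eta=0.9$ this ratio is $10/9$. The basic question is whether any polynomial-time algorithm has a better guarantee.

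The strongest earlier lower bound that we know of is APX-hardness, which Xu et al. (2022) record as a consequence of the connection with Steiner trees. It excludes only ratios sufficiently close to 1. Other theoretical work concerns special cases, such as trucks with a common path (Boysen et al., 2018), fixed routes forming a tree (Luo, 2022), platoons of size two (Bhoopalam et al., 2020), and fleets of two trucks (Xu et al., 2022). For the related uniform buy-at-bulk problem, Andrews (2004) proved a polylogarithmic lower bound, assuming that NP has no randomized quasi-polynomial algorithms. An unbounded gap requires economies of scale that grow with the instance, so that result does not determine the ratio for a fixed $\eta$.

In this paper we strengthen both NP-hardness theorems of Larsson et al. to optimal inapproximability results. Let $D$ be the sum of the trucks' shortest-path distances. In each of the two settings, and for arbitrarily small $\varepsilon>0$, it is NP-hard to distinguish instances with optimum at most $(\eta+\varepsilon)D$ from instances with optimum at least $(1-\varepsilon)D$. In the first case almost all driving can be done behind another truck. In the second, coordination saves almost nothing.

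The instances of Larsson et al. have a shared starting node, and ours do not. We show that the ratio $1/\eta$ can be beaten when the starting node is shared, and also when the graph is planar and there are no deadlines. For every combination of these three restrictions, we therefore determine whether shortest paths give the best constant ratio; see Table 1.

*Table 1: Results for fixed $\eta$, a single speed, and symmetric lengths. Optimality assumes P ≠ NP.*

| Starting nodes | Graph | Deadlines | Approximation ratio |
|---|---|---|---|
| different | general | with or without | $1/\eta$ is optimal (Theorem 3.4) |
| different | planar | with | $1/\eta$ is optimal (Theorem 3.6) |
| different | planar | without | a constant below $1/\eta$ (Theorem 4.3) |
| shared | general or planar | with or without | at most $(1+\eta)/(2\eta)$ (Theorem 4.1) |

Several ingredients come from earlier work. Representing labels by designated paths, and using large girth to control all other paths, is the method of Andrews (2004). Khodaverdian et al. (2016) use similar bundles of paths for a different temporal network design problem. We obtain large girth from a random covering, as studied by Amit and Linial (2002). Our planar construction draws on the use of lattice directions to create unique shortest paths (Hesse, 2003; Coppersmith and Elkin, 2006). The additional difficulty here is that almost all platoons, even those of two trucks, must be excluded, and that in a planar graph trucks can change routes wherever two routes cross.

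Section 2 sets out the model. Section 3 proves the lower bounds, Section 4 presents the two algorithms, and Section 5 lists what remains open.

## 2. Background

We use the model of Larsson et al. (2015) with a single speed. The speed and the fuel cost per unit distance are both 1. The road network is a connected graph $G=(V,E)$. Each edge $e$ has a positive integer length $w(e)$ and can be driven in either direction. Our lower bounds also apply to any model that contains this one as a special case. Throughout, $\eta\in(0,1)$ is a fixed rational number and $[n]=\{1,\dots,n\}$.

### 2.1. Definitions

**Definition 1.** An *edge traversal* consists of an edge, a direction, and a nonnegative integer departure time. A *truck path* is a sequence of edge traversals that follows a walk in $G$, where each traversal begins no earlier than the preceding one ends. Trucks may thus wait at nodes.

**Definition 2.** Each truck $i\in[N]$ has a starting node $s_i$, a destination $d_i\ne s_i$, and a deadline $\tau_i\ge \operatorname{dist}(s_i,d_i)$. A *platoon routing* $S$ gives each truck a truck path from $s_i$ to $d_i$ that finishes no later than $\tau_i$.

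**Definition 3.** If $m\ge1$ trucks make the same traversal of an edge $e$, they jointly pay $w(e)(1+\eta(m-1))$. The *fuel cost* $C(S)$ is the sum of these payments. Let $A(S)$ be the total distance driven, and let $W(S)$ be the total length of the distinct edge traversals in $S$. Then

$$C(S)=\eta A(S)+(1-\eta)W(S). \tag{1}$$

**Definition 4.** The *platooning problem* asks for a routing of minimum fuel cost, denoted by $\mathrm{OPT}$. It is *unlimited* if all deadlines are infinite and *planar* if $G$ is planar. Put

$$D=\sum_{i=1}^N\operatorname{dist}(s_i,d_i).$$

For $0<\varepsilon<(1-\eta)/2$, the *$\varepsilon$-gap version* asks us to distinguish $\mathrm{OPT}\le(\eta+\varepsilon)D$ from $\mathrm{OPT}\ge(1-\varepsilon)D$.

**Note 1.** A truck can wait instead of driving around a cycle, and this does not increase the cost (Larsson et al., 2015, Theorem 2.1). In lower bounds we therefore assume that all truck paths are simple. Our constructions also need not be connected. Their components can be joined by bridges of length 1 without affecting $\mathrm{OPT}$, $D$, or planarity.

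### 2.2. Basic Results

A *trivial routing* sends each truck along a shortest path without waiting.

**Lemma 2.1.** *A trivial routing costs at most $D$, and $\mathrm{OPT}\ge\eta D$. Hence a trivial routing is a $1/\eta$-approximation.*

*Proof.* Every routing has $A(S)\ge D$, and a trivial routing has $W(S)\le A(S)=D$. Apply (1). □

**Lemma 2.2.** *Subdividing an edge $e$ into $w(e)$ edges of length 1 changes neither $D$ nor $\mathrm{OPT}$.*

*Proof.* Distances are unchanged, and every routing transfers to the subdivided graph at no greater cost. Conversely, take a routing with simple paths in the subdivided graph. A truck that enters $e$ drives all of it. For each direction, select the unit edge with the fewest distinct traversals. Let every truck drive $e$ without stopping, keeping its original time on the selected unit edge. It enters $e$ no earlier and leaves no later than before, so the routing remains feasible. The value of $A$ is unchanged, and $W$ does not increase. □

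## 3. Hardness of Approximation

Both reductions start from an auxiliary problem about choosing lanes, which we treat first. Section 3.2 realizes this problem in a network where detours are of little use. Section 3.3 realizes it in a planar network where deadlines prohibit them. All reductions are deterministic.

### 3.1. Reduction to a Lane Selection Problem

A *Label Cover* instance consists of a bipartite graph $(U,U',E_0)$ and a map $\pi_e:[q]\to[q]$ for each edge. An assignment of labels in $[q]$ to the vertices satisfies $e=uv$, where $u\in U$, if $\pi_e$ maps the label of $u$ to that of $v$. We use the following standard consequence of the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998), applied to the regular formulas of Feige (1998).

**Theorem 3.1.** *For every $\gamma>0$ there are constants $q,d_L,d_R$ for which the following is NP-hard. Given a Label Cover instance with all degrees in $U$ equal to $d_L$ and all degrees in $U'$ equal to $d_R$, distinguish the case in which some assignment satisfies all edges from the case in which every assignment satisfies at most $\gamma|E_0|$ edges.*

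**Definition 5.** A *lane system* has $n$ *types*, $q$ *labels*, and $k$ *layers*. Layer $j$ is a map $h_j:[n]\times[q]\to[H]$, whose values are called *lanes*, such that

$$h_j(a,1)<h_j(a,2)<\dots<h_j(a,q)\qquad\text{for every type }a. \tag{2}$$

Let

$$\Pi_j=\{(a,\ell,a',\ell'):a\ne a',\ h_j(a,\ell)=h_j(a',\ell')\}.$$

Two types *conflict* if they occur together in an element of some $\Pi_j$. For a labeling $\lambda:[n]\to[q]$, define

$$\operatorname{coll}(\lambda)=\frac1k\sum_{j=1}^k\bigl|\{(a,a'):(a,\lambda(a),a',\lambda(a'))\in\Pi_j\}\bigr|.$$

**Lemma 3.2.** *For every $\delta\in(0,1)$ there are constants $q,k,\Delta$ with the following property. For lane systems in which $H\le 2qn$ and each type conflicts with fewer than $\Delta$ others, it is NP-hard to distinguish these two cases.*

- *YES: There is a labeling $\lambda$ with $|\{h_j(a,\lambda(a)):a\in[n]\}|\le\delta n$ for every $j$.*
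- *NO: Every labeling $\lambda$ has $\operatorname{coll}(\lambda)\le\delta n$.*

*Proof.* Let $c=\lceil2/\delta\rceil$, and apply Theorem 3.1 with $\gamma=\delta/c$. Put $m=cqd_L$ and $R=qd_R$. The types are the elements of $U\times[m]$. Since $d_L|U|=d_R|U'|$, their number is

$$n=m|U|=cR|U'|.$$

Call two distinct types *related* if their vertices in $U$ have a common neighbor. In particular, copies of the same vertex are related. Each type is related to fewer than $\Delta=md_Ld_R$ others. We can therefore color the types greedily with $\Delta$ colors so that related types have different colors. Number the edges at each $u\in U$ from 1 to $d_L$.

There is one layer for every function from the set of colors to $[d_L]\times[R]$, so $k=(d_LR)^\Delta$. Suppose that a layer maps the color of a type $a$ to $(i,r)$. Let $u$ be the vertex of $a$, and let $e=uv$ be the $i$th edge at $u$. In this layer, the lane of $(a,\ell)$ is

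$$(r+\ell,\ v,\ \pi_e(\ell))\in[R+q]\times U'\times[q].$$

Numbering these triples lexicographically gives (2) and $H\le2qn$. Only related types can conflict.

Suppose that an assignment satisfies all edges, and give each type the label of its vertex. The third coordinate of a selected lane is then determined by the second. Each layer uses at most $(R+q)|U'|\le 2n/c\le\delta n$ lanes.

Now suppose that no assignment satisfies more than $\gamma|E_0|$ edges, and fix a labeling $\lambda$. Let $n_{v,b}$ count the types $a=(u,i)$ for which $uv\in E_0$ and $\pi_{uv}(\lambda(a))=b$. Then

$$\sum_b n_{v,b}=md_R,\qquad \sum_{v\in U'}\max_b n_{v,b}\le\gamma m|E_0|=\gamma nd_L.$$

To see the inequality, label each $v$ by a maximizing $b$, label each $u$ by $\lambda(u,i)$, and sum the number of satisfied edges over $i\in[m]$.

Two distinct types counted by $n_{v,b}$ have different colors, so they make independent choices in a uniformly random layer. The probability that both select $v$ and have the same first coordinate is at most $1/(d_L^2R)$. Consequently,

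$$\operatorname{coll}(\lambda)\le\frac{1}{d_L^2R}\sum_{v,b}n_{v,b}^2\le\frac{md_R\cdot\gamma nd_L}{d_L^2R}=c\gamma n=\delta n.\qquad\square$$

### 3.2. Reduction to the Unlimited Platooning Problem

We will make a constant number of copies of each type and each lane, and connect them according to permutations. A word in a set of symbols and their inverses is *reduced* if no symbol is adjacent to its own inverse.

**Lemma 3.3.** *Let $\mathcal K$ be a finite set, let $\theta>0$, and let $k,g,R$ be positive integers with $R\ge\theta^{-2}$. Partition $[kR]$ into sets $I_1,\dots,I_k$ of size $R$. There exist an integer $M$, permutations $\psi_{\kappa,x}$ of $[M]$ for $\kappa\in\mathcal K$ and $x\in[kR]$, and a set $\Omega\subseteq[M]$ with $|\Omega|\ge M/2$, such that the following hold.*

*(a) No nonempty reduced word of length at most $g$ in the symbols $\psi_{\kappa,x}^{\pm1}$ fixes a point of $\Omega$.*

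*(b) For all $\kappa\ne\kappa'$, all $j\in[k]$, and all $Y,Y'\subseteq[M]$,*

$$\frac1R\sum_{x\in I_j}|\psi_{\kappa,x}(Y)\cap\psi_{\kappa',x}(Y')|\le\frac{|Y||Y'|}{M}+\theta M.$$

*Proof.* Choose the permutations independently and uniformly, and let $M\to\infty$.

Trace a point through a reduced word of length at most $g$, revealing values of the permutations as they are needed. Until a point repeats, each step reveals a new value, which is uniform among at least $M-g$ possibilities. Thus the word fixes the point with probability at most $g^2/(M-g)$. The number of words is constant, so the expected number of points fixed by at least one of them is bounded. With probability tending to 1, the other points form a set $\Omega$ as in (a).

The $R$ summands in (b) are independent hypergeometric variables with mean $|Y||Y'|/M$ and sample size at most $M$. After centering, each has moment generating function at most $\exp(s^2M/8)$ at $s$ (Hoeffding, 1963). A given inequality therefore fails with probability at most $\exp(-2\theta^2RM)\le e^{-2M}$. There are $O(4^M)$ inequalities and $e^2>4$, so all of them hold with probability tending to 1. □

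**Theorem 3.4.** *For every fixed $\eta\in(0,1)$ and $0<\varepsilon<(1-\eta)/2$, the $\varepsilon$-gap version of the unlimited platooning problem is NP-hard, even with unit edge lengths.*

*Proof.* Take a lane system from Lemma 3.2 with a rational $\delta\le\varepsilon/6$. Give each type $a$ a color $\chi(a)\in[\Delta]$ so that conflicting types have different colors, and write $\kappa(a,\ell)=(\chi(a),\ell)$. Define the constants

$$\theta=\frac{\delta}{\Delta q},\qquad R=\Bigl\lceil\max\Bigl\{\frac1{\theta^2},\frac1{\eta\delta}\Bigr\}\Bigr\rceil,\qquad X=kR,$$

$$L=\lceil2/\delta\rceil,\qquad \Lambda=XL+X+1,\qquad g=2\lceil\Lambda/\eta\rceil+4.$$

Note that $X+1\le\delta\Lambda$. Apply Lemma 3.3 with $\mathcal K=[\Delta]\times[q]$. The resulting permutations do not depend on the input and can be built into the reduction. Write $j(x)=j$ when $x\in I_j$.

*Construction.* For each $(x,y,z')\in[X]\times[H]\times[M]$, create an edge of length $L$ with its own left and right end. We call it a *highway* in *column* $x$.

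For each $(a,z)\in[n]\times\Omega$, create a truck with its own starting node and destination, called its *terminals*. The truck has $q$ designated paths, called *strands*. Strand $\ell$ visits the highways

$$\bigl(x,\ h_{j(x)}(a,\ell),\ \psi_{\kappa(a,\ell),x}(z)\bigr),\qquad x=1,\dots,X.$$

It is completed by $X+1$ new edges of length 1, called *connectors* of this truck. They join the starting node to the first left end, each right end to the next left end, and the last right end to the destination. By (2), the strands of one truck meet only at its terminals.

The graph is layered, so every path between a starting node and a destination has length at least $\Lambda$. Hence $D=N\Lambda$, where $N=n|\Omega|\ge nM/2$.

*The YES case.* Let each truck $(a,z)$ follow strand $\lambda(a)$ from time 0 without waiting. All trucks reach a given column simultaneously, and they use at most $\delta nM\le2\delta N$ of its highways. Thus $A(S)=D$ and

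$$W(S)\le N(X+1)+2\delta NXL\le3\delta D.$$

By (1), $\mathrm{OPT}\le(\eta+3\delta)D$.

*The structure of short paths.* Let $\mathcal I$ be the bipartite graph that joins each truck to the highways on its strands. Mark each edge of $\mathcal I$ with the symbol $\psi_{\kappa(a,\ell),x}$ that defines it.

The edges at a truck have distinct symbols. So do the edges at a highway. Indeed, two strands through that highway with the same symbol have the same label, color, and lane. They therefore have the same type, and then the same $z$, because $\psi_{\kappa,x}$ is a bijection. It follows that a cycle of $\mathcal I$ through a truck $(a,z)$ spells a nonempty reduced word fixing $z$. By Lemma 3.3(a), $\mathcal I$ has no cycle of length at most $g$.

For a truck $i$, let $\Theta_i$ be the union of its strands with every highway contracted. It consists of $q$ internally disjoint paths from $s_i$ to $d_i$. Let $Q$ be a simple path or simple cycle of $G$ with at most $\lceil\Lambda/\eta\rceil+1$ edges. We claim that the connectors of $i$ on $Q$, taken in order, form a trail in $\Theta_i$, and that this trail is closed if $Q$ is a cycle.

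Consider the part of $Q$ between one connector of $i$ and the next, in cyclic order if $Q$ is a cycle. If one end of this part is a terminal of $i$, the part has no edges, because every edge at that terminal is a connector of $i$. Otherwise both ends lie on highways of $i$. The part then gives a walk between these highways in $\mathcal I-i$ of length at most $2(\lceil\Lambda/\eta\rceil+1)=g-2$. If the highways were different, $\mathcal I$ would have a cycle of length at most $g$. So they coincide, which proves the claim.

The claim has two consequences.

1. If $Q$ is a path from $s_i$ to $d_i$, it uses all connectors of one strand of $i$, in order and in the forward direction.
2. If $Q$ is a cycle, it contains a connector of some truck, and therefore both terminals of that truck.

Call a truck *short* in a given routing if its path has length at most $\Lambda/\eta$. By the first consequence, a short truck selects a strand and travels from the left end to the right end of each highway on that strand. Suppose that it avoids one of these highways. Its detour and the highway form a cycle to which the second consequence applies. The detour therefore contains a starting node and a destination, and has length at least $\Lambda$. Different detours are edge-disjoint. Thus a short truck avoids at most $1/\eta\le\delta X$ highways of its selected strand.

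*The NO case.* Fix a routing $S$ with simple paths, and let $N_0$ be the number of short trucks. Let $Y_{a,\ell}$ be the set of $z$ for which $(a,z)$ is short and selects strand $\ell$. Put $\mu_{a,\ell}=|Y_{a,\ell}|/M$.

Since $\sum_\ell\mu_{a,\ell}\le1$, we can label the types independently at random so that $a$ receives $\ell$ with probability at least $\mu_{a,\ell}$. Taking expectations in the NO condition gives

$$\sum_{j=1}^k\ \sum_{(a,\ell,a',\ell')\in\Pi_j}\mu_{a,\ell}\,\mu_{a',\ell'}\le k\delta n.$$

Let $\Gamma$ count, over all columns, the ordered pairs of distinct short trucks whose selected strands have the same highway in that column. Trucks of the same type never form such a pair. By (2), $|\Pi_j|\le n\Delta q$. Lemma 3.3(b) therefore yields

$$\Gamma\le RM\sum_{j=1}^k\ \sum_{(a,\ell,a',\ell')\in\Pi_j}(\mu_{a,\ell}\,\mu_{a',\ell'}+\theta)\le2\delta XnM\le4\delta XN.$$

The short trucks drive at least $(1-\delta)XN_0$ highways of their selected strands, counted with multiplicity. A highway counted $m$ times contributes at least $m(m-1)\ge m-1$ to $\Gamma$. Using $(1-\delta)\Lambda\le XL\le\Lambda$, we obtain

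$$W(S)\ge L\bigl((1-\delta)XN_0-\Gamma\bigr)\ge N_0\Lambda-6\delta D.$$

Also, $A(S)\ge N_0\Lambda+(N-N_0)\Lambda/\eta$. Substitution in (1) gives $C(S)\ge(1-6\delta)D$.

The construction has polynomial size and bounded edge lengths. Lemma 2.2 makes all lengths equal to 1. □

### 3.3. Reduction to the Planar Platooning Problem

We now draw the strands in the plane, giving each type its own approximate slope. Edge lengths and deadlines will prevent a truck from turning at a crossing. The copies of a type will be translates in position and in time, so random permutations are no longer available. The following form of the mixing property of point-line incidences takes their place.

Let $p$ be prime and $X=p^4$. Fix a bijection $u\mapsto\bar u$ from $\mathbb F_p^2$ to $\{0,\dots,p^2-1\}$. Each $x\in[X]$ has a unique expression $x=1+\bar u+p^2\bar v$. Define

$$\sigma(x)=u_1v_1+u_2+v_2\in\mathbb F_p.$$

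**Lemma 3.5.** *Let $Y,Y'\subseteq\mathbb Z^2$ have at most $m$ elements each, let $b\in\mathbb Z^2$, and put $F(x)=|(Y+xb)\cap Y'|$. For every $r\in\mathbb F_p$,*

$$\sum_{x:\,\sigma(x)=r}F(x)\le\frac1p\sum_{x=1}^XF(x)+p^{5/2}m.$$

*Proof.* Let $T$ be the $p^2\times p^2$ zero-one matrix whose $(u,v)$ entry indicates that $u_1v_1+u_2+v_2=r$. Let $J$ be the all-ones matrix. Each row of $T$ has $p$ ones. Distinct rows $u,u'$ have exactly one common 1 if $u_1\ne u_1'$, and none otherwise. Hence

$$(T-J/p)(T-J/p)^{\mathsf T}=TT^{\mathsf T}-J=pI-J',$$

where $J'$ is block diagonal with all-ones blocks. As $J'$ is positive semidefinite, the operator norm of $T-J/p$ is at most $\sqrt p$.

For $z\in\mathbb Z^2$, let $f_z(u)$ indicate that $z\in Y+(1+\bar u)b$, and let $g_z(v)$ indicate that $z\in Y'-p^2\bar vb$. Then $F(x)=\sum_zf_z(u)g_z(v)$. Both $\sum_z\|f_z\|^2$ and $\sum_z\|g_z\|^2$ are at most $p^2m$. By the Cauchy–Schwarz inequality,

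$$\sum_{x:\,\sigma(x)=r}F(x)-\frac1p\sum_xF(x)=\sum_zf_z^{\mathsf T}(T-J/p)g_z\le\sqrt p\sum_z\|f_z\|\|g_z\|\le p^{5/2}m.\qquad\square$$

**Theorem 3.6.** *For every fixed $\eta\in(0,1)$ and $0<\varepsilon<(1-\eta)/2$, the $\varepsilon$-gap version of the planar platooning problem is NP-hard. This holds even with unit edge lengths and deadlines $\tau_i=\operatorname{dist}(s_i,d_i)$.*

*Proof.* Take a lane system from Lemma 3.2 with a rational $\delta\le\varepsilon/18$. Let $p$ be the least prime with $p\ge\max\{kH,(nq/\delta)^2\}$, and put

$$X=p^4,\qquad B=8H,\qquad M=XBn^2+4Hn,\qquad Z=(2Bn)^2.$$

All these numbers are polynomial in $n$. Choose a map $r\mapsto(j_r,e_r)$ from $\mathbb F_p$ to $[k]\times[H]$ that takes each value at most $\lceil p/(kH)\rceil\le2p/(kH)$ times. Define the *offsets*

$$o_x(a,\ell)=h_{j_r}(a,\ell)+e_r\qquad\text{for }x\in[X]\text{ and }r=\sigma(x),$$

and set $o_0(a,\ell)=o_{X+1}(a,\ell)=0$. All offsets lie between 0 and $2H=B/4$.

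*The drawing.* For $(a,m,\ell)\in[n]\times[M]\times[q]$, draw the polygonal curve through the points

$$\bigl(x,\ B(m+ax)+o_x(a,\ell)\bigr),\qquad x=0,1,\dots,X+1.$$

We call this curve strand $(a,m,\ell)$, and we say that it has type $a$. Its segments have integer slopes within $B/4$ of $Ba$. In particular, segments of different types are never parallel. By (2), the strands of a fixed type have the same strict vertical order at every $x\in[X]$, namely the lexicographic order of $(m,\ell)$. They are therefore disjoint, except that strands with the same $m$ share their two endpoints.

Form a plane graph whose nodes are the listed points and all intersections of strands. Each edge lies on exactly one strand and inherits its type.

*The edge lengths.* For each type $a$, define the potential

$$\Phi_a(x,y)=2ay+B(n^2-a^2)x.$$

Consider an edge of type $b$, slope $s$, and horizontal extent $\xi$. From left to right along this edge, $\Phi_a$ increases by

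$$\bigl(2as+B(n^2-a^2)\bigr)\xi=\Bigl(Bn^2+\frac{s^2-(s-Ba)^2}{B}\Bigr)\xi.$$

The left side is at least $4\xi$, since $s\ge3B/4$. If $a\ne b$, then $|s-Ba|\ge3B/4$ and $|s-Bb|\le B/4$. The right side then shows that $\Phi_b$ increases by at least $B\xi/2\ge4\xi$ more than $\Phi_a$ does.

All segments have integer intercepts and integer slopes in $[1,2Bn]$. The first coordinate of every node is thus a fraction with denominator at most $2Bn$, which implies $\xi\ge1/Z$.

Put $\phi_a=\lfloor Z\Phi_a\rfloor$, and let the length of an edge of type $b$ be the increase of $\phi_b$ along it. Rounding changes each increase by less than 1. Hence every edge $uv$, with $u$ to the left of $v$, satisfies

$$0<\phi_a(v)-\phi_a(u)\le w(uv)\qquad\text{for all }a, \tag{3}$$

and equality holds on the right exactly when the edge has type $a$.

Next, split every node with first coordinate $x\in[X]$ into a left copy and a right copy, each keeping the edges on its side. Join the copies by an edge of length $L$, to be chosen below, and call this edge a *highway* in *column* $x$. The graph remains planar. Add to each $\phi_a(v)$ the amount $L$ for every column of highways to the left of $v$. Then (3) still holds, with equality for all $a$ on every highway.

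*The trucks.* For every type $a$ and every $z=(m,t)\in[M]^2$, create a truck $(a,z)$, so that $N=nM^2$. Its starting node is a new leaf, joined to $(0,Bm)$ by an edge of length $Zt$. Its destination $d$ is the common right endpoint of the strands $(a,m,\ell)$. Its deadline is

$$Zt+\phi_a(d)-\phi_a(0,Bm).$$

By (3), the truck meets this deadline only if it never waits and, after its first edge, moves only from left to right along highways and edges of type $a$. Strands of type $a$ are internally disjoint. The feasible truck paths are therefore exactly the first edge followed by one of the $q$ strands $(a,m,\ell)$, driven from time 0 without waiting. They are all shortest paths, so every feasible routing has $A(S)=D$.

The distance that a truck drives outside highways is polynomially bounded and independent of $L$. Choose a polynomially bounded integer $L$ for which this distance is at most $\delta XL$ for every truck. Then

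$$NXL\le D\le(1+\delta)NXL. \tag{4}$$

Suppose that truck $(a,(m,t))$ selects label $\ell$, and let $o=o_x(a,\ell)$. In column $x$ it enters the highway at height $B(m+ax)+o$ at time

$$Z\bigl(t+Ba^2x+2ao+Bn^2x\bigr)+(x-1)L.$$

Define $\alpha_a=(a,Ba^2)$ and $\beta_a=(0,2a)$. Since $0<o<B$, two trucks make the same traversal in column $x$ if and only if they have the same value of

$$\bigl(o,\ z+x\alpha_a+o\beta_a\bigr). \tag{5}$$

By the choice of $M$, the second component lies in $[2M]^2$ for all $x\in[X]$ and $o\in[2H]$.

*The YES case.* Let every truck of type $a$ select label $\lambda(a)$. In each column at most $\delta n$ offsets occur, so (5) takes at most $4\delta nM^2=4\delta N$ values. Hence

$$W(S)\le\delta NXL+4\delta NXL\le5\delta D,$$

and $\mathrm{OPT}\le(\eta+5\delta)D$.

*The NO case.* Fix a feasible routing $S$. Let $Y_{a,\ell}\subseteq[M]^2$ be the set of $z$ for which truck $(a,z)$ selects label $\ell$. For $\omega=(a,\ell,a',\ell')$, put

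$$F_\omega(x,o)=\bigl|(Y_{a,\ell}+x\alpha_a+o\beta_a)\cap(Y_{a',\ell'}+x\alpha_{a'}+o\beta_{a'})\bigr|.$$

Fix $x\in[X]$ and $o\in[2H]$. Each point $z'\in[2M]^2$ defines a labeling of the lane system. It gives type $a$ the label selected by truck $(a,z'-x\alpha_a-o\beta_a)$, or label 1 if there is no such truck. Summing the NO condition over these $4M^2$ labelings gives

$$\sum_{j=1}^k\sum_{\omega\in\Pi_j}F_\omega(x,o)\le4M^2k\delta n=4k\delta N. \tag{6}$$

Let $\Gamma$ count, over all columns, the ordered pairs of distinct trucks that make the same highway traversal. By (2) and (5), two such trucks have different types. For $\omega\in\Pi_j$, write $h_j(\omega)$ for its common lane. Then

$$\Gamma=\sum_{r\in\mathbb F_p}\ \sum_{\omega\in\Pi_{j_r}}\ \sum_{x:\,\sigma(x)=r}F_\omega\bigl(x,\ h_{j_r}(\omega)+e_r\bigr).$$

In the innermost sum the second argument is fixed. Lemma 3.5 applies to this sum with $b=\alpha_a-\alpha_{a'}$ and sets of size at most $M^2$. Since $|\Pi_j|\le n^2q$, the error terms add up to at most

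$$p\cdot n^2q\cdot p^{5/2}M^2=\frac{nq}{\sqrt p}\,XN\le\delta XN.$$

For the main terms, recall that each pair $(j,e)$ occurs for at most $2p/(kH)$ values of $r$. For fixed $j$ and $\omega$, the numbers $h_j(\omega)+e$ with $e\in[H]$ are distinct elements of $[2H]$. As $F_\omega\ge0$, inequality (6) gives

$$\Gamma\le\frac{2}{kH}\sum_{x=1}^X\sum_{o=1}^{2H}\sum_{j=1}^k\sum_{\omega\in\Pi_j}F_\omega(x,o)+\delta XN\le17\delta XN.$$

There are at least $XN-\Gamma$ distinct highway traversals. By (4),

$$W(S)\ge(1-17\delta)NXL\ge(1-18\delta)D.$$

Thus $C(S)\ge(1-18\delta)D$.

The graph has polynomial size and polynomially bounded lengths. Subdivision preserves planarity, so Lemma 2.2 completes the proof. □

**Corollary 3.7.** *Fix $\eta\in(0,1)$ and assume P ≠ NP. For the unlimited platooning problem, and for the planar platooning problem with deadlines, the smallest constant approximation ratio achievable in polynomial time is exactly $1/\eta$. In neither setting can the savings $D-C(S)$ be maximized within any constant factor in polynomial time.*

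*Proof.* Lemma 2.1 gives the ratio $1/\eta$. An algorithm with ratio below $(1-\varepsilon)/(\eta+\varepsilon)$ would decide the $\varepsilon$-gap version, and this bound tends to $1/\eta$ as $\varepsilon\to0$. The optimal savings are at least $(1-\eta-\varepsilon)D$ in one case of the gap and at most $\varepsilon D$ in the other. □

## 4. Approximation Algorithms

We now show that the ratio $1/\eta$ can be improved in the remaining cases of Table 1.

### 4.1. Shared Starting Node

With a shared starting node, it is enough to form pairs. The method itself is not new. Evaluating a pair by trying all splitting nodes is part of the Best Pair heuristic of Larsson et al. (2015), and Bhoopalam et al. (2020) study the optimal formation of two-truck platoons. What we need is a comparison with the unrestricted optimum.

**Theorem 4.1.** *If all trucks have the same starting node, the platooning problem, with or without deadlines, has a polynomial-time approximation algorithm with ratio $(1+\eta)/(2\eta)<1/\eta$.*

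*Proof.* Let $s$ be the starting node. The cost of a pair $\{i,j\}$ is the minimum of

$$(1+\eta)\operatorname{dist}(s,v)+\operatorname{dist}(v,d_i)+\operatorname{dist}(v,d_j)$$

over the nodes $v$ through which both trucks can drive and still meet their deadlines. The choice $v=s$ is always allowed. A single truck $i$ has cost $\operatorname{dist}(s,d_i)$. A weighted matching computation finds a cheapest partition into pairs and single trucks. The resulting routing costs at most the value of this partition.

For the analysis, take a shortest-path tree rooted at $s$ in the subgraph used by an optimal routing. Send all trucks along the tree without waiting, and delete unused edges. No truck drives farther than before, so all deadlines are met and $A$ does not increase. Each edge has only one traversal, so $W$ does not increase. If $N_e$ trucks use the tree edge $e$, then

$$\sum_ew(e)\bigl(1+\eta(N_e-1)\bigr)\le\mathrm{OPT}.$$

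Pair the trucks from the leaves upward. At each node, form as many pairs as possible among the trucks that end there and the unpaired trucks received from its children. Pass the remaining truck, if there is one, to the parent. Exactly $\lfloor N_e/2\rfloor$ pairs drive $e$ together. The cost per unit length on $e$, counted separately for the pairs and single trucks, is

$$\lceil N_e/2\rceil+\eta\lfloor N_e/2\rfloor\le1+\frac{1+\eta}{2}(N_e-1)\le\frac{1+\eta}{2\eta}\bigl(1+\eta(N_e-1)\bigr).$$

The partition found by the algorithm is at least as cheap as this one. □

### 4.2. Planar Unlimited Problem - Different Starting Nodes

Let $W^*$ be the minimum length of a forest that connects $s_i$ to $d_i$ for every $i$. The edges used by any routing contain such a forest, so

$$\mathrm{OPT}\ge\eta D+(1-\eta)W^*. \tag{7}$$

A trivial routing therefore beats $1/\eta$ unless $W^*$ is much smaller than $D$. To handle that case, we use three known results.

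1. A forest of length at most $2W^*$ that connects every pair can be computed in polynomial time (Agrawal et al., 1995).
2. Fix $\zeta>0$. Given a planar graph and a set of terminals, one can compute in polynomial time a subgraph that preserves all distances between terminals within a factor $1+\zeta$. Its length is at most a constant, depending only on $\zeta$, times that of a minimum Steiner tree of the terminals (Klein, 2006).
3. Given a linearly ordered partition of the nodes, call a part $X$ *weakly $r$-reachable* from a part $Y$ if a path of length at most $r$ joins them and meets no part smaller than $X$. For every $\rho\in(0,1)$ there is an integer $K$ with the following property. For every edge-weighted planar graph and every $r>0$, there is an ordered partition into parts of diameter at most $\rho r$ such that at most $K$ parts are weakly $3r$-reachable from any one part (Bourneuf and Pilipczuk, 2024, Theorem 1.7).

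Set

$$\beta=\frac{1-\eta}{32},\qquad\rho=\frac{1-\eta}{384}.$$

Compute the forest of the first result. Apply the second result in $G$, with $\zeta=\beta/2$, to the terminals of each component of the forest. The union of the resulting subgraphs is a planar graph $G'$ with $w(G')\le K_1W^*$, where $K_1$ depends only on $\eta$.

For the rest of this section, $\operatorname{dist}$ denotes distance in $G'$, while $D$ keeps its original meaning. Let $P_i$ be a shortest path from $s_i$ to $d_i$ in $G'$, and let $|P_i|$ be its length. Then $\sum_i|P_i|\le(1+\beta/2)D$.

**Definition 6.** Truck $i$ *can join* truck $j$ if there are nodes $u,v$ on $P_j$, in either order, with

$$\operatorname{dist}(s_i,u)+\eta\operatorname{dist}(u,v)+\operatorname{dist}(v,d_i)\le(1-\beta)|P_i|. \tag{8}$$

**Algorithm 1.**

1. Process the trucks in order of nonincreasing $|P_i|$. A truck that can join an existing leader becomes a *follower* of one such leader. Any other truck becomes a *leader*.
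2. Each follower drives to its node $u$ from (8) and waits.
3. When all followers have arrived, each leader $j$ drives $P_j$ forward, backward, and forward again.
4. Each follower accompanies its leader from $u$ to $v$ on a pass in the required direction, and then drives to its destination.

**Lemma 4.2.** *The paths $P_i$ of the leaders have total length at most $K_2\,w(G')$, where $K_2$ depends only on $\eta$.*

*Proof.* Regard the edges of $G'$ as line segments, so that distances are also defined for their interior points. The *scale* of truck $i$ is the power of two $r$ with $r/2<|P_i|\le r$. We first prove the following statement.

(∗) *If $i$ is a leader of scale $r$ and $j$ is an earlier leader, then any two points of $P_i$ that lie within distance $3\rho r$ of $P_j$ are less than $r/16$ apart.*

Suppose that $y,y'$ violate (∗), with $y$ before $y'$ on $P_i$. Choose points $u,v$ of $P_j$ within $3\rho r$ of $y,y'$, respectively. The left side of (8) is at most

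$$|P_i|-(1-\eta)\operatorname{dist}(y,y')+12\rho r\le|P_i|-\frac{(1-\eta)r}{32}\le(1-\beta)|P_i|.$$

We may take $u$ and $v$ to be nodes. To see this, let them vary over their edges of $P_j$, keeping their order if they lie on the same edge. The domain is a rectangle or a triangle. On this domain $\operatorname{dist}(u,v)$ is affine, because $P_j$ is a shortest path, and the other two terms of (8) are concave. The minimum is therefore attained at a corner. Thus $i$ can join $j$, a contradiction.

For each scale $r$, take an ordered partition of the nodes of $G'$ as in the third result. Color its parts greedily, in increasing order, with $K$ colors. We can do this so that two distinct parts have different colors whenever one is weakly $3r$-reachable from the other.

For a leader $i$ of scale $r$, let $X_i$ be the smallest part that has a node within $\rho r$ of $P_i$. Choose a point $y_i$ of $P_i$ within $\rho r$ of $X_i$. One end of $P_i$ is more than $r/4$ from $y_i$. Let $Q_i$ be the subpath of length $r/8$ at that end. Every point of $Q_i$ is at least $r/8$ from $y_i$.

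Put $t=\lceil\log_2(4/\rho)\rceil$. Divide the leaders into at most $Kt$ classes according to the color of $X_i$ and the residue of $\log_2r$ modulo $t$. Fix one class.

We claim that two leaders $i,j$ of this class with the same scale $r$ satisfy $\operatorname{dist}(Q_i,Q_j)>\rho r$. Suppose otherwise, with $j$ earlier than $i$. Walk from $X_i$ to $y_i$, along $P_i$ to $Q_i$, across to $Q_j$, along $P_j$ to $y_j$, and on to $X_j$. This walk has length at most $2r+3\rho r\le3r$. All its nodes are within $\rho r$ of $P_i$ or $P_j$, so it meets no part smaller than both $X_i$ and $X_j$. The smaller of these parts is thus weakly $3r$-reachable from the larger. They have the same color, so $X_i=X_j$ and $\operatorname{dist}(y_i,y_j)\le3\rho r$. Now $y_i$ and a point of $Q_i$ violate (∗). This proves the claim.

Go through the class in the order of Algorithm 1. For a leader $i$ of scale $r$, define its *core* to be the set of points of $Q_i$ at distance at least $\rho r$ from all earlier cores of the class.

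By the claim, earlier cores of the same scale exclude no point of $Q_i$. All other earlier cores have scale at least $2^tr$. By construction, they are pairwise at least $\rho2^tr\ge4r$ apart. At most one of them, say that of $j$, can therefore come within $\rho r$ of $Q_i$. All excluded points are then within $\rho r$ of $P_j$, and by (∗) they lie in a subpath of length at most $r/16$. Hence the core of $i$ has length at least $r/16\ge|P_i|/16$.

The cores of a class are disjoint, so their total length is at most $w(G')$. The lemma follows with $K_2=16Kt$. □

**Theorem 4.3.** *For every fixed $\eta\in(0,1)$ there is a constant $c>0$ such that the unlimited platooning problem on planar graphs has a polynomial-time approximation algorithm with ratio $(1-c)/\eta$.*

*Proof.* Algorithm 1 runs in polynomial time. A leader $j$ contributes at most $3|P_j|$ to the fuel cost, and a follower $i$ adds at most $(1-\beta)|P_i|$. Cycles can afterward be removed as in Note 1. By Lemma 4.2, the total cost is at most

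$$(1-\beta)(1+\beta/2)D+3K_1K_2W^*\le(1-\beta/2)D+K_3W^*,$$

where $K_3=\max\{1,3K_1K_2\}$.

Return the cheaper of this routing and a trivial routing. Put $\theta=(1-\eta)/(2K_3)$ and $c=\theta\beta/2$. Averaging the two cost bounds with weights $\theta$ and $1-\theta$, we find that the returned routing costs at most

$$(1-c)D+\frac{1-\eta}{2}W^*\le\frac{1-c}{\eta}\bigl(\eta D+(1-\eta)W^*\bigr)\le\frac{1-c}{\eta}\,\mathrm{OPT}.$$

The first inequality uses $(1-c)/\eta\ge1/2$, and the second is (7). □

**Note 2.** The constant $c$ given by this proof is very small. The purpose of Theorem 4.3 is to show that, unless P = NP, deadlines cannot be removed from Theorem 3.6 and planarity cannot be added to Theorem 3.4.

## 5. Conclusion

For a single speed, symmetric lengths, and every fixed $\eta$, we have determined the approximability of the unlimited platooning problem and of the planar platooning problem with deadlines. Unless P = NP, no polynomial-time algorithm has a better constant guarantee than uncoordinated shortest paths. For $\eta=0.9$, it is NP-hard to find a routing that saves even $0.01\%$ of $D$ when a routing that saves $9.99\%$ is promised to exist. The good performance of the heuristics of Larsson et al. (2015) therefore cannot extend to a worst-case guarantee on the savings in these settings.

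Better ratios are possible when the trucks share a starting node, and on planar graphs without deadlines. We have not determined the optimal ratios in those cases. Our planar construction also relies on deadlines that leave no slack, and it remains open how much slack is needed before the ratio $1/\eta$ can be improved.
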